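# A Dichotomy for Approximate Behavior Composition with a Fixed Nondeterministic Core

Claude

*Autonomous unpublished manuscript*

**Abstract.** In behavior composition, a controller serves the requests of a desired target module by delegating them to available devices. When the target cannot be realized in full, one seeks its *optimal approximation*: the most general part of it, under simulation, that can be realized. Known procedures build this approximation in exponential time for deterministic devices, and in doubly exponential time for nondeterministic ones. We determine which devices are responsible for the gap. Fix any finite system, the *core*, and allow arbitrary deterministic devices to be added to it. We assign to the core a *width* $w\in\{1,2,\dots,\infty\}$. If $w$ is finite, an optimal approximation can be built in exponential time, and recognizing one is EXPTIME-complete. If $w$ is infinite, recognizing one is 2EXPTIME-complete. For one-state targets and systems with $N$ joint states, the smallest optimal approximation has worst-case size $\Theta(N^w)$ in the first case and $2^{\Theta(N)}$ in the second, with constants depending on the core. We also show that the general bound of $m(2^N-1)$ states for an $m$-state target is attained exactly, by systems with a single nondeterministic branching.

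## 1 Introduction

The behavior composition problem [4, 10] asks for a controller that makes a collection of available devices act like a target module that does not itself exist. In a smart house, for instance, the target may describe an entertainment service, and each request of the user must be passed to a console, a player or a lamp that can carry it out. The devices are finite transition systems. They may be nondeterministic, in which case the controller observes the outcome of an action but cannot choose it.

Many targets cannot be realized completely. Yadav and Sardina [13] proposed to compute the *optimal approximation* of such a target. They proved that it is unique up to simulation equivalence, and that it can be built in exponential time when all devices are deterministic. Yadav, Felli, De Giacomo and Sardina [12] then handled nondeterministic devices with a belief-level construction, which is doubly exponential in the number of devices. To our knowledge, no matching lower bound has been given. Nor has it been determined which nondeterministic devices admit the cheaper bound.

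In this paper we answer both questions. We fix an arbitrary system, called the core, and consider all its extensions by deterministic devices. One number, the width of the core, governs the cost of approximation over this family. Let $N$ be the number of joint states of the extended system, which is in general exponential in the number of devices.

| Core | Worst-case size (one-state target) | Checking optimality |
|---|---|---|
| finite width $w$ | $\Theta(N^w)$ | EXPTIME-complete |
| infinite width | $2^{\Theta(N)}$ | 2EXPTIME-complete |

Deterministic cores have width one. The first row therefore extends the exponential-time theorem of [13] to all cores of finite width, and the second row shows that it extends to no other core. Since EXPTIME differs from 2EXPTIME, recognizing an optimal approximation is strictly harder in general than deciding whether an exact composition exists. We also find the exact worst-case size when there is no restriction on the core.

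Sections 2 and 3 set up the framework and recall what is known about approximations. Section 4 introduces width. Section 5 gives the construction and the matching lower bounds, and Section 6 discusses related work. All proofs are in the Appendix.

## 2 The Behavior Composition Framework

We use the framework of [13], which has no shared environment.

*Behaviors.* A **behavior** consists of a finite set of states, a finite set of actions, an initial state, and transitions $b\xrightarrow{a}b'$. It is **deterministic** if each state has at most one successor under each action. An edge labelled by a word abbreviates a path through fresh states. We allow states without outgoing transitions. Appendix A.3 shows that the results also hold when such states are forbidden.

*System and Enacted System.* A **system** is a tuple $\mathcal S=\langle\mathcal B_1,\dots,\mathcal B_n\rangle$ of behaviors. Its states are the tuples of their states. We write $x_0$ for the initial tuple and $N$ for the number of tuples.

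Delegating action $a$ to $\mathcal B_k$ in state $x$ replaces the $k$-th component of $x$ by one of its $a$-successors. The set of possible results, if nonempty, is called an **option** of $(x,a)$. Thus the controller chooses an option, and must cope with all its members. For a set $X$ of system states, let

$$\mathrm{Pre}_a(X)=\{x\mid \text{some option of }(x,a)\text{ is contained in }X\}.$$

For words, $\mathrm{Pre}_{a\sigma}(X)=\mathrm{Pre}_a(\mathrm{Pre}_\sigma(X))$, and the empty word gives the identity. These operators are monotone and map $\emptyset$ to $\emptyset$.

*Target.* A **target** is a behavior, possibly nondeterministic. Its user requests transitions, so she controls its evolution completely.

Our running example is the game device of [13]:

$$a_0\xrightarrow{movie}a_1,\quad a_1\xrightarrow{game,\ web}a_2,\quad a_1\xrightarrow{web}a_3,\quad a_2\xrightarrow{stop}a_0,\quad a_3\xrightarrow{unplug}a_0.$$

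After *web*, the device may need to be unplugged rather than stopped.

## 3 Compositions and Target Approximations

A controller maps a system history and a requested transition to an available behavior. It is an **exact composition** for a target $\mathcal U$ if, along every trace of $\mathcal U$ and for all outcomes, the chosen behavior can perform the requested action. We call $\mathcal U$ **realizable** if it has an exact composition.

A behavior $\mathcal V$ **simulates** $\mathcal U$, written $\mathcal U\preceq\mathcal V$, if some relation between their states contains the initial pair and has the following property. Whenever $u$ is related to $v$ and $u\xrightarrow{a}u'$, there is a transition $v\xrightarrow{a}v'$ with $u'$ related to $v'$. We write $u\preceq v$ if some relation with this property relates $u$ to $v$. The synchronous product $\mathcal U\times\mathcal V$ is a greatest lower bound for $\preceq$.

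Given a target $\mathcal U$, let $(W(u))_u$ be the largest family of sets of system states satisfying

$$W(u)\subseteq\mathrm{Pre}_a(W(u'))\qquad\text{for every transition }u\xrightarrow{a}u'.\tag{1}$$

This is the ND-simulation of [10], with transitions as requests. We use three standard facts.

- **(W1)** $\mathcal U$ is realizable iff $x_0\in W(u_0)$, where $u_0$ is its initial state. The pairs of states reached under an exact composition form a family satisfying (1). Conversely, (1) lets a controller keep the system inside $W$.
- **(W2)** $W(u)$ is the intersection of the sets $\mathrm{Pre}_a(W(u'))$ over the transitions leaving $u$. This follows from maximality.
- **(W3)** If $u\preceq v$, then $W(v)\subseteq W(u)$. Indeed, the family $u\mapsto\bigcup_{v\succeq u}W(v)$ satisfies (1).

An **approximation** of $\mathcal T$ on $\mathcal S$ is a realizable behavior $\mathcal U\preceq\mathcal T$. It is **optimal** if no approximation lies strictly above it in $\preceq$.

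The **belief behavior** $\mathcal K_{\mathcal S}$ has the nonempty sets of system states as its states. It starts in $\{x_0\}$, and $K\xrightarrow{a}K'$ iff $K\subseteq\mathrm{Pre}_a(K')$. The following is the result of [12, 13], in our notation.

**Proposition 1.** *The behavior $\mathcal K_{\mathcal S}\times\mathcal T$ is an approximation of $\mathcal T$ on $\mathcal S$, and it simulates every approximation. Hence the optimal approximations are exactly the behaviors simulation equivalent to it.*

So $m(2^N-1)$ states always suffice for a target with $m$ states.

## 4 The Width of a System

Fix a system $\mathcal C$, the **core**, with $N_0$ states and initial state $s_0$. An **extension** of $\mathcal C$ is a system obtained by adding deterministic behaviors, which may share actions with $\mathcal C$. In this section, options are those of the core alone.

Some nondeterminism is harmless, because one outcome is at least as useful as another. We capture this by alternating simulation [1]. Let $\sqsubseteq$ be the largest relation on core states such that $s\sqsubseteq s'$ implies the following:

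> For every action $a$ and every option $P$ of $(s,a)$, there is an option $P'$ of $(s',a)$ such that each $p'\in P'$ satisfies $p\sqsubseteq p'$ for some $p\in P$.

This relation is a preorder. Write ${\uparrow}P=\{s\mid p\sqsubseteq s\text{ for some }p\in P\}$.

An option $P$ of $(s,a)$ is **efficient** if no option $P'$ of $(s,a)$ has ${\uparrow}P'\subsetneq{\uparrow}P$. For each efficient option $P$, fix an inclusion-minimal subset $Q\subseteq P$ with ${\uparrow}Q={\uparrow}P$. Call it a **reduced option** of $(s,a)$. Distinct members of $Q$ are incomparable. Removing dominated choices in this way is the idea behind the minimization procedure of [6].

An **outcome tree** is a finite rooted tree labelled by core states. Each inner node, with label $s$, carries an action $a$, and its children are labelled bijectively by a reduced option of $(s,a)$. Let $w(s)$ be the supremum of the number of leaves of an outcome tree with root label $s$. The **width** of the core is $w=w(s_0)$. By definition,

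$$w(s)\ge 1,\qquad w(s)\ge\sum_{q\in Q}w(q)\quad\text{for every reduced option }Q\text{ at }s.\tag{2}$$

The **reduced graph** has an edge from $s$ to every member of every reduced option at $s$.

**Proposition 2.** *The width is infinite iff, in the reduced graph, some state $r$ reachable from $s_0$ has a reduced option $Q$ with $|Q|\ge2$ such that $r$ is reachable from a member of $Q$. The width is computable in time polynomial in $N_0$ and the size of $\mathcal C$.*

Take the game device as the core. States $a_2$ and $a_3$ are incomparable, and the branching between them can recur, so the width is infinite. If $a_3$ also allowed *stop*, leading to $a_0$, then $a_2\sqsubseteq a_3$ would hold and the width would be one. If instead *stop* and *unplug* switched the device off permanently, the width would be two.

## 5 Computing Optimal Approximations for Nondeterministic Systems

A state of an extension is a pair $(s,d)$, where $s$ is a core state and $d$ is the joint state of the added behaviors. For a set $X$ of such pairs, put

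$${\uparrow}X=\{(s',d)\mid (s,d)\in X\text{ for some }s\sqsubseteq s'\}.$$

Also let

$$\Phi(N,w)=\sum_{i=1}^{\min(w,N)}\binom Ni .$$

Our first theorem says that an approximation never needs to remember more than $w$ system states at a time.

**Theorem 1.** *Let $\mathcal S$ be an extension of a core of width $w$, and let $\mathcal T$ be a target with $m$ states and initial state $t_0$. The following behavior $\hat{\mathcal T}$ is an optimal approximation of $\mathcal T$ on $\mathcal S$.*

- *Its states are the pairs $(G,t)$, where $G$ is a nonempty set of at most $w$ system states and $t$ is a state of $\mathcal T$.*
- *Its initial state is $(\{x_0\},t_0)$.*
- *It has a transition $(G,t)\xrightarrow{a}(G',t')$ iff $t\xrightarrow{a}t'$ in $\mathcal T$ and $G\subseteq\mathrm{Pre}_a({\uparrow}G')$.*

*It has $m\,\Phi(N,w)$ states, and it can be built in time polynomial in $\Phi(N,w)$ and the input size.*

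For $w=1$ this gives $mN$ states, as in the deterministic case of [13]. For every fixed finite $w$, the running time is singly exponential in the input size.

### 5.1 Matching Lower Bounds

The width is the right exponent for *every* core.

**Theorem 2.** *Let $\mathcal C$ be a core of width $w$. For every $n\ge1$ there is an extension $\mathcal S_n$ of $\mathcal C$ with the following properties, where the constants depend only on $\mathcal C$.*

- *It adds $n+O(1)$ behaviors with at most two states each, and it has $O(n)$ actions.*
- *Every optimal approximation on $\mathcal S_n$ of the one-state target allowing all actions has at least $\Phi(2^n,w)$ states.*

These systems have $N=\Theta(2^n)$ states. For one-state targets, the worst-case size over extensions with at most $N$ states is therefore $\Theta(N^w)$ if $w$ is finite, and $2^{\Theta(N)}$ otherwise. In particular, the width does not depend on which minimal subsets were fixed in Section 4.

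The difficulty in the proof is that behaviors do not communicate. An outcome of the core reaches the other behaviors only if the controller reports it, and the controller may report falsely. We force truthful reports by allowing the user to *audit* each one. An audit may leave the core unusable. Even so, the possibility of an audit constrains the controller on the runs where none is requested.

Large outputs alone would not make a decision problem hard, so we also consider the **optimality problem** for $\mathcal C$. Its input is an extension $\mathcal S$ of $\mathcal C$ and two targets $\mathcal T$ and $\mathcal U$. The question is whether $\mathcal U$ is an optimal approximation of $\mathcal T$ on $\mathcal S$.

**Theorem 3.** *For every fixed core, the optimality problem is EXPTIME-complete if the width is finite, and 2EXPTIME-complete if it is infinite. In the infinite case, hardness holds even if $\mathcal T$ is deterministic, the added behaviors have at most two states, and $\mathcal U$ is known to be an approximation.*

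Thus the game device, as the only nondeterministic behavior in the house, already makes the problem 2EXPTIME-complete.

Finally, the bound from Proposition 1 cannot be lowered by even one state.

**Theorem 4.** *Let $n\ge2$, $m\ge1$ and $N_1,\dots,N_n\ge2$, and put $N=N_1\cdots N_n$. There are behaviors with $N_1,\dots,N_n$ states over $4n+4$ actions, and a deterministic $m$-state target, whose smallest optimal approximation has exactly $m(2^N-1)$ states. Only one state–action pair, in one behavior, has more than one successor. The lower bound applies to every behavior with the same action sequences as the optimal approximation.*

In particular, $n$ two-state devices and a one-state target can require $2^{2^n}-1$ states.

## 6 Discussion

We have shown that, over deterministic extensions of a fixed core, approximation is singly exponential exactly when the core has finite width. The second exponential appears as soon as a branching between incomparable outcomes can recur in the reduced graph.

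The closest work is [12], which supplies the general doubly exponential construction. Theorem 1 refines that construction, and Theorems 2–4 give matching lower bounds. Felli, Yadav and Sardina [5] compute approximations through supervisory control, for deterministic systems. Muscholl and Walukiewicz [8] proved that exact composition is EXPTIME-complete, already for deterministic behaviors. We use their theorem for the EXPTIME lower bound, and we follow them in storing machine data in the available behaviors.

Several other tools are borrowed. Our width is a version of the universal width of alternating automata [7, 14], measured after the pruning of [6], and the use of small subsets for automata of bounded width belongs to that line of work. Representing an exponential tape by one watched cell per possible state is Rintanen's technique [9], from planning without full observability. The last step of the proof of Theorem 4 is a fooling-set argument [2]. The new ingredients are the audits, which make the lower bounds hold for every core even though the controller observes everything, and the reduction to optimality in Lemma 6.

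Our lower bounds are worst cases over extensions, and their action alphabets grow with the instance. The size bounds concern explicit transition systems. We have not classified families in which the nondeterministic part also grows, for example by adding copies of one device, and we have not treated the exogenous events of [12].

## References

1. R. Alur, T. A. Henzinger, O. Kupferman, M. Y. Vardi. Alternating refinement relations. CONCUR, 1998.
2. J.-C. Birget. Intersection and union of regular languages and state complexity. *Information Processing Letters* 43, 1992.
3. A. K. Chandra, D. C. Kozen, L. J. Stockmeyer. Alternation. *Journal of the ACM* 28, 1981.
4. G. De Giacomo, F. Patrizi, S. Sardina. Automatic behavior composition synthesis. *Artificial Intelligence* 196, 2013.
5. P. Felli, N. Yadav, S. Sardina. Supervisory control for behavior composition. *IEEE Transactions on Automatic Control* 62, 2017.
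6. G. de A. Gleizer, K. Madnani, M. Mazo Jr. A simpler alternative: Minimizing transition systems modulo alternating simulation equivalence. arXiv:2203.01672, 2022.
7. C. Keeler, K. Salomaa. Alternating finite automata with limited universal branching. LATA, 2020.
8. A. Muscholl, I. Walukiewicz. A lower bound on web services composition. *Logical Methods in Computer Science* 4, 2008. arXiv:0804.3105.
9. J. Rintanen. Complexity of planning with partial observability. ICAPS, 2004.
10. S. Sardina, F. Patrizi, G. De Giacomo. Behavior composition in the presence of failure. KR, 2008.
11. G. S. Tseitin. On the complexity of derivation in propositional calculus. *Studies in Constructive Mathematics and Mathematical Logic, Part II*, 1968.
12. N. Yadav, P. Felli, G. De Giacomo, S. Sardina. Supremal realizability of behaviors with uncontrollable exogenous events. IJCAI, 2013.
13. N. Yadav, S. Sardina. Qualitative approximate behavior composition. JELIA, 2012. arXiv:1207.3863.
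14. M. Zakzok. *Limited Existential and Universal Width Alternating Finite Automata.* MSc thesis, Queen's University, 2024.

## A Appendix

### A.1 Programming an extension

Call a set $X$ of system states *upward closed* if ${\uparrow}X=X$.

**Lemma 1.** *In every extension, ${\uparrow}\mathrm{Pre}_a(X)\subseteq\mathrm{Pre}_a({\uparrow}X)$. Consequently, every set $W(u)$ is upward closed.*

*Proof.* Let $(s,d)\in\mathrm{Pre}_a(X)$ and $s\sqsubseteq s'$. If the witnessing option is $\{(s,d')\}$, from an added behavior, then $(s',d)$ has the option $\{(s',d')\}\subseteq{\uparrow}X$. Otherwise the option is $P\times\{d\}$ for a core option $P$. Then $(s',a)$ has a core option $P'\subseteq{\uparrow}P$, and $P'\times\{d\}\subseteq{\uparrow}X$.

It follows that the family ${\uparrow}W(u)$ satisfies (1). By maximality it equals $W(u)$. ∎

*Bits and commands.* Add to the core a one-state *idle* behavior and a number of *bits*, which are behaviors with states $0,1$ and initial state $0$. We use the following new actions.

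- The action $nop$ is a loop of the idle behavior.
- For a bit $b$, the action $guess_b$ flips $b$. It is also a loop of the idle behavior.
- For a clause $\kappa$ over the bits, the action $check_\kappa$ is a loop of $b$ in state $1$ if $b\in\kappa$, and in state $0$ if $\neg b\in\kappa$.

Thus $guess_b$ lets the controller choose the value of $b$. The action $check_\kappa$ changes nothing, and it can be served exactly when $\kappa$ is true.

Let $F(z,z')$ be a relation, given by a Boolean circuit, between the old and new values of a tuple $z$ of bits. The *command* $[F]$ is the following word, which uses some *scratch* bits.

1. Guess $z'$ and the values of all gates, in scratch bits.
2. Check the usual gate clauses [11], and check that the output is $1$.
3. Guess the bits of $z$, and check that $z=z'$.
4. Guess the scratch bits, and check that they are all $0$.

Start in a state whose scratch bits are $0$. The complete executions of $[F]$ end in exactly the states obtained by replacing $z$ with some $z'$ satisfying $F(z,z')$. Only deterministic behaviors take part. Hence the starting state is in $\mathrm{Pre}_{[F]}(X)$ iff one of these final states is in $X$. The length of $[F]$ and the number of its scratch bits are linear in $|z|$ plus the size of the circuit. We write commands as assignments and assertions.

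*Steps.* Besides scratch bits, we use:

- a *claim* register $\rho$ encoding a core state, with $s_0$ encoded by zeros;
- *memory* bits, which include a flag $e$;
- a bit $g$ with the additional transitions $0\xrightarrow{a}1$ for every core action $a$.

All added behaviors are deterministic. A *configuration* $(s,r,v)$ is the system state with core state $s$, claim $r$, memory $v$, and with $g$ and all scratch bits equal to $0$. The configuration $\langle r,v\rangle=(r,r,v)$ is called *honest*. The initial state is $\langle s_0,0\rangle$.

For a core action $a$ and a nonempty set $P$ of core states, define

$$step(a,P)=[\,g:=e\,]\cdot a\cdot[\,\text{assert }g=1;\ g:=0;\ \text{if }e=1\text{, set }\rho\text{ to any member of }P\,].$$

**Lemma 2.** *A configuration $(s,r,v)$ belongs to $\mathrm{Pre}_{step(a,P)}(X)$ iff one of the following holds.*

- *$e=0$ and $(s,r,v)\in X$.*
- *$e=1$, and there is a core option $P'$ of $(s,a)$ such that each $s'\in P'$ has some $r'\in P$ with $(s',r',v)\in X$.*

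*Proof.* If $e=0$, then $g=0$ when $a$ is requested. The controller must delegate $a$ to $g$, since otherwise the assertion fails. The last command then restores the configuration.

If $e=1$, then $g=1$, so only the core can perform $a$. The controller chooses a core option, observes the outcome, and then chooses the new claim in $P$. ∎

*The audit.* Let $D=N_0^2$. The *audit* is an acyclic target with nodes $\alpha_0,\dots,\alpha_D$ and initial node $\alpha=\alpha_D$. For each $j<D$, each core state $r$, each core action $a$ and each core option $P$ of $(r,a)$, it has an edge from $\alpha_{j+1}$ to $\alpha_j$ labelled

$$[\,e:=(\rho=r)\,]\cdot step(a,P).$$

**Lemma 3.** *A configuration $(s,r,v)$ belongs to $W(\alpha)$ iff $r\sqsubseteq s$.*

*Proof.* Let $\sqsubseteq_0$ be the full relation. Let $r\sqsubseteq_{j+1}s$ mean that, for every $a$ and every option $P$ of $(r,a)$, some option $P'$ of $(s,a)$ has each of its members $\sqsubseteq_j$-above a member of $P$. These relations decrease, and $\sqsubseteq_D$ equals $\sqsubseteq$.

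We show by induction that $(s,r,v)\in W(\alpha_j)$ iff $r\sqsubseteq_js$. This is trivial for $j=0$. For $j+1$, apply (W2) and Lemma 2. The edges built from the claim $r$ together impose exactly the condition $r\sqsubseteq_{j+1}s$. Every other edge sets $e$ to $0$ and imposes only $r\sqsubseteq_js$, which is a consequence of that condition. ∎

*Instructions.* We build targets from two kinds of instruction. Each transforms a set $E$ of honest configurations into another such set, its *image*.

A *deterministic command* is a word $\sigma$ associated with a partial function $f$ on configurations. The function reads only the claim and the memory, and changes only the memory. We require that a configuration $x$ is in $\mathrm{Pre}_\sigma(X)$ iff $f(x)$ is defined and lies in $X$. Assignments to memory and assertions are examples, as are their concatenations. The command *succeeds* on $E$ if $f$ is defined on all of $E$, and then its image is $f(E)$.

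Let $Q$ be a reduced option of $(r,a)$. The *audited step* for $(r,a,Q)$, leading from node $y$ to node $y''$, consists of the edges

$$y\xrightarrow{step(a,Q)}y',\qquad y'\xrightarrow{nop}\alpha,\qquad y'\xrightarrow{nop}y''.$$

It *fits* $E$ if every member of $E$ with $e=1$ has core state $r$. Its image replaces each such member $\langle r,v\rangle$ by *all* the configurations $\langle q,v\rangle$ with $q\in Q$, and keeps the other members.

**Lemma 4.** *Suppose that the audited step for $(r,a,Q)$ fits $E$ and has image $E'$. For every upward closed $X$,*

$$E\subseteq\mathrm{Pre}_{step(a,Q)}(X\cap W(\alpha))\iff E'\subseteq X.$$

*Proof.* Honest configurations lie in $W(\alpha)$ by Lemma 3. So Lemma 2 settles the members with $e=0$. Consider a member $\langle r,v\rangle$ with $e=1$, and let $P$ be an efficient option of $(r,a)$ with ${\uparrow}P={\uparrow}Q$.

Suppose that $\langle q,v\rangle\in X$ for all $q\in Q$. Each $s'\in P$ has some $q\in Q$ with $q\sqsubseteq s'$. Then $(s',q,v)$ lies in $X$ by upward closure, and in $W(\alpha)$ by Lemma 3. By Lemma 2, $\langle r,v\rangle\in\mathrm{Pre}_{step(a,Q)}(X\cap W(\alpha))$.

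Conversely, suppose that this membership holds. By Lemmas 2 and 3 there is an option $P'$ of $(r,a)$ such that each $s'\in P'$ has a claim $r'\in Q$ with $r'\sqsubseteq s'$ and $(s',r',v)\in X$. Hence ${\uparrow}P'\subseteq{\uparrow}Q={\uparrow}P$. Since $P$ is efficient, equality holds.

Now take any $q\in Q$. There is $s'\in P'$ with $s'\sqsubseteq q$. Its claim satisfies $r'\sqsubseteq s'\sqsubseteq q$, so $r'=q$, because distinct members of $Q$ are incomparable. Thus $(s',q,v)\in X$, and upward closure gives $\langle q,v\rangle\in X$. ∎

Consider a target that is a finite tree of instructions, with the audits attached. Propagate the set $\{\langle s_0,0\rangle\}$ from the root by taking images, stopping wherever a command fails. Then:

**(∗)** *If every audited step fits the set that reaches it, the target is realizable iff no command fails.*

Indeed, by induction from the leaves, using (W2) and Lemmas 1 and 4, the set reaching a node $y$ is contained in $W(y)$ iff no command fails from $y$ onwards. Apply (W1) at the root.

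### A.2 Proofs

**Proof of Proposition 1.** The family $K\mapsto K$ satisfies (1) for $\mathcal K_{\mathcal S}$, so $\mathcal K_{\mathcal S}$ is realizable. By (W3), so is $\mathcal K_{\mathcal S}\times\mathcal T$, which is also simulated by $\mathcal T$.

Let $\mathcal U$ be an approximation. Relate $u$ to every nonempty $K\subseteq W(u)$. If $u\xrightarrow{a}u'$, then $K\subseteq\mathrm{Pre}_a(W(u'))$. So $W(u')$ is nonempty and $K\xrightarrow{a}W(u')$. With (W1), this gives $\mathcal U\preceq\mathcal K_{\mathcal S}$, and hence $\mathcal U\preceq\mathcal K_{\mathcal S}\times\mathcal T$. ∎

**Proof of Proposition 2.** If the stated cycle exists, following it $k$ times gives an outcome tree with more than $k$ leaves. If it does not exist, no label occurs at two branching nodes on the same branch of an outcome tree rooted at $s_0$. Such a tree has at most $N_0^{N_0}$ leaves.

The relation $\sqsubseteq$ is computed by the refinement in Lemma 3. It yields the reduced graph, in which the cycle condition is a reachability test.

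Suppose that the condition fails. By (2), $w(\cdot)$ is constant on each strongly connected component reachable from $s_0$. A reduced option at a state of such a component is either a singleton inside the component or disjoint from it. The value on the component is therefore the maximum of $1$ and the sums $\sum_{q\in Q}w(q)$ over the options of the second kind. These values have polynomially many bits and can be computed bottom-up. ∎

**Proof of Theorem 1.** Projection gives $\hat{\mathcal T}\preceq\mathcal T$. By Lemma 1, the family $(G,t)\mapsto{\uparrow}G$ satisfies (1). So $\hat{\mathcal T}$ is an approximation.

Let $\mathcal U$ be any approximation. Define the weight of a set $G$ as $\sum_{(s,d)\in G}w(s)$. Relate $u$ to $(G,t)$ if $u\preceq t$, $G\subseteq W(u)$, and $G$ has weight at most $w$. The initial states are related.

Suppose that $u$ is related to $(G,t)$ and that $u\xrightarrow{a}u'$. Choose $t\xrightarrow{a}t'$ with $u'\preceq t'$. Each $x=(s,d)\in G$ has an option contained in $W(u')$. We define a set $G_x$ in two cases.

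- If this option comes from an added behavior, it is a singleton $\{(s,d')\}$. Let $G_x$ be this singleton.
- Otherwise it is $P\times\{d\}$. Choose an efficient option $P^*$ of $(s,a)$ with ${\uparrow}P^*\subseteq{\uparrow}P$, let $Q$ be its reduced option, and put $G_x=Q\times\{d\}$.

In both cases $x\in\mathrm{Pre}_a({\uparrow}G_x)$. Also $G_x\subseteq W(u')$ by Lemma 1, and $G_x$ has weight at most $w(s)$ by (2).

Let $G'=\bigcup_{x\in G}G_x$. It is nonempty and has weight at most $w$, so it has at most $w$ members. Thus $(G,t)\xrightarrow{a}(G',t')$, and $u'$ is related to $(G',t')$. This proves $\mathcal U\preceq\hat{\mathcal T}$.

For the running time, note that $N_0\le N\le\Phi(N,w)$. We compute $\sqsubseteq$ and $w$ by Proposition 2, list the states, and test each possible transition directly. ∎

**Proof of Theorem 2.** *The system.* Use the construction of A.1, with memory consisting of $e$ and an $n$-bit register $z$. Every command $[F]$ that we use will involve at most one bit of $z$. So a number of scratch bits depending only on the core suffices.

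Include $nop$, all guess actions, the checks of all clauses that mention at most one bit of $z$, and the check of the clause $e\vee z_1\vee\dots\vee z_n$. This gives $n+O(1)$ added behaviors and $O(n)$ actions.

For any $v\in\{0,1\}^n$, the assignment $e:=(z=v)$ is available as a deterministic command:

1. Flip each $z_i$ with $v_i=1$, and guess $e$.
2. Check $\neg e\vee\neg z_i$ for all $i$, and check $e\vee z_1\vee\dots\vee z_n$.
3. Undo the flips.

We can therefore also assert $z\ne v$, by computing this flag and asserting $e=0$. Assignments to $z$ that depend only on $e$ and $\rho$ are made one bit at a time.

*A realizable target for each set.* Let $V\subseteq\{0,1\}^n$ satisfy $1\le|V|\le w$. Take an outcome tree rooted at $s_0$ with at least $|V|$ leaves, and assign the members of $V$ to $|V|$ distinct leaves. Call these leaves and their ancestors *live*.

For each live node $y$, let $val(y)$ be the value assigned to one of the leaves at or below it. Two live nodes have different values if neither is an ancestor of the other.

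The target $\mathcal U_V$ is a sequence of instructions. It begins with $z:=val(\text{root})$. It then processes the live inner nodes, parents before children. For a node $y$ with label $r$, action $a$ and reduced option $Q$, it performs:

1. $e:=(\rho=r\wedge z=val(y))$;
2. the audited step for $(r,a,Q)$;
3. if $e=1$ and $\rho$ is the label of a live child $y'$ of $y$, then $z:=val(y')$.

It ends by asserting $z\ne v$ for every $v\notin V$.

Each audited step fits, because of the command before it. Between rounds, call a live node *pending* if it is unprocessed and either is the root or has a processed parent. The propagated set has two properties.

- All its $z$-values belong to $V$.
- For each pending node $y$, it has a member whose core state is the label of $y$ and whose $z$-value is $val(y)$.

To see that these are preserved, note that pending nodes have distinct values. Processing one of them therefore leaves the core states and $z$-values of the witnesses for the others unchanged, and it creates witnesses for its live children.

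Let $E_V$ be the set reached just before the final assertions. Its set of $z$-values is exactly $V$. No command fails, so $\mathcal U_V$ is realizable by (∗).

*Counting states.* Let $\mathcal U$ be an optimal approximation of the one-state target. By Proposition 1, $\mathcal U_V\preceq\mathcal U$. Follow this simulation along the instructions of $\mathcal U_V$. We claim that each propagated set is contained in $W(u)$, where $u$ is the matching state of $\mathcal U$.

This holds initially by (W1), and deterministic commands preserve it by (1). For an audited step, $\mathcal U$ has a path from $u$ to some $u'$ labelled $step(a,Q)$. The state $u'$ has a $nop$-successor $u''$ that matches the next node, and a $nop$-successor that simulates $\alpha$. By (1) and (W3),

$$W(u)\subseteq\mathrm{Pre}_{step(a,Q)}(W(u'')\cap W(\alpha)).$$

Lemmas 1 and 4 now give the claim for $u''$.

Let $u_V$ be the state matched just before the final assertions. Then $E_V\subseteq W(u_V)$. The word of those assertions labels a path from $u_V$, so every configuration in $W(u_V)$ has its $z$-value in $V$. The $z$-values of the configurations in $W(u_V)$ are thus exactly $V$.

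Different sets $V$ therefore give different states $u_V$, and there are $\Phi(2^n,w)$ such sets. ∎

For Theorem 3 we use an intermediate problem. An *arena* is a finite rooted graph whose edges carry nonempty words and whose nodes are *or-nodes* or *and-nodes*. An and-node without outgoing edges is a *goal*. A *solution tree* is a finite unfolding that keeps exactly one edge at each or-node and all edges at each and-node. Its leaves are goals. We regard a solution tree as a target.

**Lemma 5.** *Fix a core of infinite width. It is 2EXPTIME-hard to decide whether a given arena has a solution tree that is realizable on a given extension. This holds for extensions of the form described in A.1.*

*Proof.* By [3], every language in 2EXPTIME is accepted by an alternating Turing machine that uses only the cells $0,\dots,2^\ell-1$, where $\ell$ is polynomial in the input length. The head starts at cell $0$. A machine configuration without successors accepts if it is universal and rejects if it is existential. An input is accepted iff it has a finite accepting computation tree.

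The memory consists of $e$, two $\ell$-bit registers $h$ and $p$, and a register $c$ for a tape symbol. They will hold the head position, the position of a watched cell, and the content of that cell.

By Proposition 2, the reduced graph has a path $s_0=r_0,\dots,r_k,\dots,r_{k'}$ with $k<k'$ and $r_{k'}=r_k$, of the following kind. Each $r_{j+1}$ belongs to a reduced option $Q_j$ of some $(r_j,a_j)$, and $|Q_k|\ge2$. Let $follow_j$ be the audited step for $(r_j,a_j,Q_j)$, followed by the command $e:=e\wedge(\rho=r_{j+1})$.

The arena starts with an initialization phase.

1. Perform $e:=1$, and then $follow_0,\dots,follow_{k-1}$.
2. Perform "if $e=1$ then $p:=h$", then $follow_k,\dots,follow_{k'-1}$, and then $h:=h+1\bmod 2^\ell$.
3. At an or-node, either assert $h\ne0$ and return to item 2, or assert $h=0$, set $c$ to the initial content of cell $p$, and go to the node of the initial machine state.

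All nodes inside instructions and audits are and-nodes.

Before each $follow_j$, the propagated set has exactly one member with $e=1$, and its core state is $r_j$. So all audited steps fit. All members have the same value of $h$, so the assertions succeed precisely when item 2 is executed $2^\ell$ times.

In the round with $h=i$, the instruction $follow_k$ creates a member with $e=0$ and $p=i$, because $|Q_k|\ge2$. This member keeps its value of $p$ from then on.

Say that a set *represents* tape $\tau$ and head position $i$ if all its members satisfy $h=i$ and $c=\tau(p)$, and all $2^\ell$ values of $p$ occur in it. We have shown that a successful initialization ends with a set representing the initial tape and head position.

The rest of the arena simulates the machine. Each machine state $\mu$ is an or-node. For every tape symbol $\gamma$, it has an edge to a node $(\mu,\gamma)$ labelled

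$$[\,\text{assert }(p=h\Rightarrow c=\gamma)\,].$$

The node $(\mu,\gamma)$ is an or-node if $\mu$ is existential, and an and-node otherwise. For each machine transition from $(\mu,\gamma)$ that enters $\mu'$, writes $\gamma'$ and moves by $\delta$, it has an edge to $\mu'$ labelled

$$[\,\text{if }p=h\text{ then }c:=\gamma';\ \ h:=h+\delta\bmod 2^\ell\,].$$

On a set representing $(\tau,i)$, the assertion succeeds iff $\gamma=\tau(i)$. The update then produces a set representing the next tape and head position. So a solution tree in which no command fails exists iff the machine has a finite accepting tree. By (∗), these are exactly the realizable solution trees.

All commands have polynomial-size circuits, and we include only the checks that they use. The construction therefore takes polynomial time. ∎

**Lemma 6.** *Given an extension $\mathcal S$ of the form described in A.1 and an arena, one can construct in polynomial time an extension $\mathcal S'$, a deterministic target $\mathcal T$ and an approximation $\mathcal U$ of $\mathcal T$ on $\mathcal S'$ such that $\mathcal U$ is optimal iff no solution tree is realizable on $\mathcal S$. The system $\mathcal S'$ has three more behaviors than $\mathcal S$, each with two states.*

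*Proof.* We first normalize the arena by subdividing edges, splitting and-nodes into binary trees, and inserting actions that are only loops of the idle behavior. We may then assume that:

- each edge carries a single action;
- the edges leaving an or-node carry distinct actions;
- each and-node $y$ is a goal, or has exactly two edges, labelled $nop$, to nodes $y_0$ and $y_1$.

This does not affect the existence of a realizable solution tree. Call all actions used so far *old*.

*Construction.* Introduce new actions $start$, $ask$, $say_0$, $say_1$ and $win$. Obtain $\mathcal S'$ by adding deterministic behaviors $J$, $D_0$ and $D_1$, each with states $0,1$ and initial state $0$.

- $J$ has the transition $0\xrightarrow{start}1$, and it loops in state $1$ on every old action.
- $D_b$ has the transitions $0\xrightarrow{ask}1$, $0\xrightarrow{say_b}0$, $1\xrightarrow{say_b}0$ and $1\xrightarrow{win}1$.
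- $D_0$ also has the transition $0\xrightarrow{start}1$.

Obtain $\mathcal T$ from the arena as follows. Add a new initial state with a $start$ edge to the root. Add a $win$ loop at each goal. At every other and-node $y$, replace the two edges by $y\xrightarrow{ask}y^?$ and $y^?\xrightarrow{say_b}y_b$ for $b=0,1$. This target is deterministic.

Let $\mathcal H$ be the behavior whose states are the subsets $I\subseteq\{0,1\}$, with initial state $\emptyset$ and transitions

$$I\xrightarrow{ask}I\cup\{b\}\ \ (b\notin I),\qquad I\xrightarrow{say_b}I\setminus\{b\},\qquad I\xrightarrow{win}I\ \ (I\neq\emptyset).$$

It also loops at every state on $start$ and on all old actions. Put $\mathcal U=\mathcal T\times\mathcal H$.

To realize $\mathcal U$, delegate $start$ and all old actions to $J$. Delegate the remaining requests so that $I=\{b\mid D_b=1\}$ always holds. Hence $\mathcal U$ is an approximation.

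*Suppose that some solution tree $\mathcal Y$ is realizable on $\mathcal S$.* Apply to $\mathcal Y$ the changes that turned the arena into $\mathcal T$. This gives a behavior $\mathcal Y'\preceq\mathcal T$.

To realize $\mathcal Y'$ on $\mathcal S'$, delegate $start$ to $D_0$, and serve old actions by staying within the sets $W$ of $\mathcal Y$. Delegate $ask$ to whichever of $D_0,D_1$ is in state $0$, and delegate $say_b$ to $D_b$. Except between $ask$ and $say_b$, exactly one of these two behaviors is in state $1$. So $win$ can be served as well, and $\mathcal Y'$ is an approximation.

However, $\mathcal Y'\not\preceq\mathcal H$. Whenever $\mathcal H$ matches $ask$ by moving from $\emptyset$ to $\{b\}$, let $\mathcal Y'$ continue with $say_b$. This returns $\mathcal H$ to $\emptyset$. Since the tree is finite, a goal is eventually reached, and there $\mathcal H$ cannot match $win$. Thus $\mathcal U$ does not simulate $\mathcal Y'$. By Proposition 1, it is not optimal.

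*Suppose that no solution tree is realizable on $\mathcal S$.* We give a strategy by which $\mathcal H$ matches every run of $\mathcal K_{\mathcal S'}\times\mathcal T$, move by move. This gives $\mathcal K_{\mathcal S'}\times\mathcal T\preceq\mathcal U$, so $\mathcal U$ is optimal.

The first action is $start$, and it never occurs again. The resulting belief contains the state in which $J$ performed it, or the state in which $D_0$ performed it.

In the first case, track one member $x$ of the current belief for which $\{b\mid D_b=1\}$ is the current state of $\mathcal H$. When the belief moves on an action, $x$ has an option inside the new belief. Replace $x$ by a member of that option. By its definition, $\mathcal H$ can copy the corresponding move.

In the second case, for a belief $K$, let $K^\circ$ consist of the $\mathcal S$-components of those members of $K$ in which $J=0$. After $start$, this set contains the initial state of $\mathcal S$. If $K\xrightarrow{a}K'$ and $a$ is old, then $K^\circ\subseteq\mathrm{Pre}_a(K'^\circ)$ in $\mathcal S$. If $a$ is $ask$ or $say_b$, then $K^\circ\subseteq K'^\circ$.

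For a set $X$ of states of $\mathcal S$ and an arena node $y$, call $(X,y)$ *blocked* if no solution tree rooted at $y$ has $X$ contained in the set $W$ of its root. Enlarging $X$ preserves this property. By (W2), if $(X,y)$ is blocked, then:

- $y$ is not a goal;
- if $y$ is an or-node, $y\xrightarrow{a}y'$ and $X\subseteq\mathrm{Pre}_a(X')$, then $(X',y')$ is blocked;
- if $y$ is an and-node, then $(X,y_b)$ is blocked for some $b$.

The strategy maintains that $\mathcal H$ is in state $\emptyset$ and $(K^\circ,y)$ is blocked, where $y$ is the current arena node. This holds after $start$ by assumption. Old actions preserve it, and $win$ cannot be requested while it holds.

On $ask$, move to $\{b\}$, choosing $b$ so that $(K^\circ,y_b)$ is blocked. If the next action is $say_b$, the invariant is restored. Otherwise $\mathcal H$ remains in the singleton $\{b\}$. From a singleton it can match everything that $\mathcal T$ does: old actions and $win$ are loops, and each pair $ask\cdot say_{b'}$ leads to a singleton again. ∎

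**Proof of Theorem 3.** For the upper bounds, build $\hat{\mathcal T}$ by Theorem 1 and test whether it is simulation equivalent to $\mathcal U$. This test takes time polynomial in the sizes of the two behaviors. The total time is exponential for fixed finite width, and doubly exponential for infinite width.

Muscholl and Walukiewicz [8, Theorem 4.4] proved that it is EXPTIME-hard to decide whether a deterministic target is simulated by the asynchronous product of given deterministic behaviors. For such behaviors, this is the same as realizability. Rename the actions of an instance so that none belongs to the core, add the core, and take $\mathcal U=\mathcal T$. Then $\mathcal U$ is an optimal approximation iff $\mathcal T$ is realizable. This gives EXPTIME-hardness for every core.

For infinite width, combine Lemmas 5 and 6, and use that 2EXPTIME is closed under complement. ∎

**Proof of Theorem 4.** *The instance.* Behavior $\mathcal B_i$ has states $0,\dots,N_i-1$ and starts in $0$. Write $\mathbf 0$ for the initial system state, and $\mathbf e_i$ for the state with $1$ in coordinate $i$ and $0$ elsewhere. The transitions are as follows.

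| Action | Transitions |
|---|---|
| $rot_i$ | $\mathcal B_i$ adds $1$ modulo $N_i$. |
| $swap_i$ | $\mathcal B_i$ exchanges $0$ and $1$, and loops elsewhere. |
| $test$ | Every behavior loops in its nonzero states. |
| $grow$ | As for $test$. Also, $\mathcal B_n$ moves from $0$ to either $0$ or $1$. |
| $pick_i$ | $\mathcal B_i$ acts as on $rot_i$. One other fixed behavior loops in all states. |
| $pass_i$ ($i<n$) | $\mathcal B_i$ acts as on $swap_i$. $\mathcal B_n$ moves from $0$ to $1$. |
| $back$ | $\mathcal B_n$ moves from $1$ to $0$. |
| $next$, $home$ | $\mathcal B_1$ loops in all states. |

There are $4n+4$ actions. The only nondeterminism is that of $grow$ in state $0$ of $\mathcal B_n$.

The target has states $0,\dots,m-1$ and starts in $0$. The action $next$ adds $1$ modulo $m$, and $home$ is a loop at $0$ only. All other actions are loops at every state.

*Producing arbitrary beliefs.* Say that a word $\sigma$ *turns* $K$ into $K'$ if, for all $X$,

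$$K\subseteq\mathrm{Pre}_\sigma(X)\iff K'\subseteq X.$$

Such words compose. The actions $rot_i$ and $swap_i$ generate all permutations of coordinate $i$. We can therefore conjugate any word by any coordinatewise permutation of the system states.

Since $\mathrm{Pre}_{test}(X)=X\setminus\{\mathbf 0\}$, a concatenation of conjugates of $test$ gives, for each set $L$, a word $only_L$ with $\mathrm{Pre}_{only_L}(X)=X\cap L$. We need three further operations.

(a) *Let $y\in K$, and let $y'$ differ from $y$ only in coordinate $n$. Some word turns $K$ into $K\cup\{y'\}$.*

By conjugation, assume that $y=\mathbf 0$ and $y'=\mathbf e_n$. On $grow$, the only option of $\mathbf 0$ is $\{\mathbf 0,\mathbf e_n\}$. Every other state $x$ has the option $\{x\}$, and all its options contain $x$. So $grow$ is the required word.

(b) *Suppose that all members of $K$ have last coordinate $0$. Let $y\in K$, and let $y'$ differ from $y$ only in a coordinate $i<n$. Some word turns $K$ into $K\cup\{y'\}$.*

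Conjugate, leaving coordinate $n$ fixed, so that $y=\mathbf 0$ and $y'=\mathbf e_i$. Use $grow\cdot pass_i\cdot back$. The first action adds $\mathbf e_n$. In a state with last coordinate $0$, the action $pass_i$ must go to $\mathcal B_n$, or else $back$ cannot be served. Such a state is therefore restored. In state $\mathbf e_n$, the action $pass_i$ must go to $\mathcal B_i$, and $back$ then leads to $\mathbf e_i$.

(c) *Suppose that all members of $K$ have $i$-th coordinate $0$. Let $L$ be obtained by giving each of them some value in that coordinate. Some word turns $K$ into $L$.*

Use $pick_i^{\,N_i-1}\cdot only_L$. The first part lets the controller choose coordinate $i$ freely and changes nothing else. From each member of $K$, exactly one choice leads into $L$.

Now let $K$ be any nonempty set of system states. Let $K_i$ be obtained from it by setting all coordinates after the $i$-th to $0$. Then $K_0=\{\mathbf 0\}$ and $K_n=K$.

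To turn $K_{i-1}$ into $K_i$, first use (c) to extend each member of $K_{i-1}$ to one member of $K_i$. Add the remaining members one at a time, by (b) if $i<n$ and by (a) if $i=n$. Altogether we obtain a word $\sigma_K$ that turns $\{\mathbf 0\}$ into $K$.

*Counting states.* By the definition of $\mathcal K_{\mathcal S}$, a word $\sigma$ is an action sequence of $\mathcal K_{\mathcal S}\times\mathcal T$ iff it is an action sequence of $\mathcal T$ and $\mathbf 0\in\mathrm{Pre}_\sigma(X)$, where $X$ is the set of all system states. For nonempty $K,L$ and $0\le j,j'<m$, the word

$$(\sigma_K\cdot next^{\,j})\cdot(next^{\,m-j'}\cdot home\cdot only_L)$$

is therefore an action sequence iff $j=j'$ and $K\subseteq L$.

Take any behavior with these action sequences. For each pair $(K,j)$, choose a path for the word above with $L=K$ and $j'=j$, and record the state between its two factors. If $(K,j)$ and $(L,j')$ record the same state, then both crossed words are action sequences. This forces $j=j'$ and $K\subseteq L\subseteq K$.

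The behavior thus has at least $m(2^N-1)$ states. Simulation equivalent behaviors have the same action sequences, so this applies to every optimal approximation. Proposition 1 gives the matching upper bound. ∎

### A.3 Non-terminating behaviors

In [13], every state is assumed to have an outgoing transition. Under this convention, repeatedly delete from $\hat{\mathcal T}$ the states that have none. A simulation from a non-terminating behavior never uses a deleted state. The result is therefore the optimal non-terminating approximation, or is empty if there is none, and the upper bounds remain valid.

For the lower bounds in Theorems 2 and 3, write $\mathcal V^+$ for $\mathcal V$ with a loop on one fresh action at every state. Apply this operation to the added behaviors, obtaining a system $\mathcal S^+$, and to the targets $\mathcal T$ and $\mathcal U$.

The behavior $(\mathcal K_{\mathcal S}\times\mathcal T)^+$ is a non-terminating approximation of $\mathcal T^+$ on $\mathcal S^+$. It simulates $\mathcal K_{\mathcal S^+}\times\mathcal T^+$, by matching $(K',t)$ with $(K,t)$ whenever $K\subseteq K'$. Hence it is optimal. Adding the loops, and deleting all transitions on the fresh action, both preserve simulation and add no states. The size bounds and the reductions therefore carry over.

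Theorem 4 needs no change, since $rot_1$ is available in every state of its belief behavior and of its target.
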